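# $k$-Median Clustering in Logarithmic Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how little working memory suffices to cluster a data set that can be reread but not modified. For every fixed $\varepsilon>0$ we give a deterministic $(2+\varepsilon)$-approximation for metric $k$-Median that uses $O(\log n)$ bits. It opens at most $k$ medians, and its space does not depend on $k$. The main tool is a logarithmic-space approximation scheme for the linear program of facility location. The same tool gives the optimal ratio $1-1/e-\varepsilon$ for Maximum Coverage in logarithmic space.

## 1 Introduction

An instance of $k$-Median consists of clients, facilities, a metric $d$ on them, and an integer $k$. We seek a set $X$ of at most $k$ facilities minimizing $\mathrm{cost}(X)=\sum_j d(j,X)$, where $j$ ranges over the clients. Clustering a point set is the case in which clients and facilities coincide. Distances are given as binary integers, $n$ is the length of the input, and OPT is the optimum.

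Guha, Mishra, Motwani, and O'Callaghan [14] began their study of data streams by asking whether clustering is possible in small space at all, with passes left uncounted. Their divide-and-conquer method gives ratio $2^{O(1/\delta)}$ in space $n^\delta$, provided that $k$ is well below $n^\delta$. Its successors also keep their medians in memory. They therefore give no guarantee when there are more clusters than the memory can hold.

We return to that question. The input is read-only, the output is write-only, and only the working memory is charged. We show that a constant number of pointers and counters suffice, whatever the value of $k$.

**Related Work on Small Space** In one pass, constant ratios are achievable with $k\,\mathrm{polylog}\,n$ stored points [8], and with $O(k\log n)$ [4]. Memory below $k$ has been studied for parallel machines. For Euclidean inputs, Czumaj et al. obtained constant ratios in a constant number of rounds, first with extra medians [10] and then with exactly $k$ [11]. These algorithms are randomized, and their machines together hold the whole input. Biswas, Raman, and Saurabh [3] study approximation of covering problems in logarithmic and polylogarithmic space. Packing and covering programs can be approximated in NC [19], and hence in polylogarithmic space. We know of no earlier constant-factor approximation in logarithmic space for $k$-Median or for Maximum Coverage.

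**Related Work on Clustering** With unrestricted memory, the ratio $2+\varepsilon$ was first reached in polynomial time in 2025 [9]. Byrka et al. [6] obtained it again by iterative randomized rounding. Preprints from late 2026 go below 2 [5, 7], and one claims $1+2/e+\varepsilon$ [21], which would match the hardness threshold [15].

**Our Results**

**Theorem 1.1** *For every fixed $\varepsilon>0$, a deterministic algorithm with $O(\log n)$ bits of working memory outputs at most $k$ facilities of cost at most $(2+\varepsilon)\mathrm{OPT}$.*

**Theorem 1.2** *For every fixed $\varepsilon>0$, Maximum Coverage has a deterministic $(1-1/e-\varepsilon)$-approximation with $O(\log n)$ bits of working memory.*

Both algorithms take polynomial time and make polynomially many scans, with an exponent that depends on $\varepsilon$. The ratio in Theorem 1.2 is optimal unless P = NP [12]. We do not reach $1+2/e$ in Theorem 1.1. The factor 2 is lost only in the rounding of Section 4.

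The main difficulty appears already when all client–facility distances are 1 or 3. Any ratio below 3 then requires covering a constant fraction of a set system that has a cover of size $k$. Parallel methods for such problems raise weights geometrically over logarithmically many rounds, and the usual simulation in small space spends $\log n$ bits on every round.

In Section 2 we describe a class of processes that can be simulated with $O(1)$ bits per round. In Section 3 we solve the linear program by such a process, and in Section 4 we round its solution. Section 5 removes the surplus medians. Section 6 treats Maximum Coverage.

## 2 Simulating Tokens in Small Space

*Logspace* means deterministic space $O(\log n)$. We use four standard facts.

- A composition of constantly many logspace maps is a logspace map.
- Iterated sums and products, quotients, and comparisons of rationals are computable in logspace.
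- For constant $t$, a seed of $O(\log n)$ bits yields polynomially many $t$-wise independent variables, uniform on a dyadic grid of polynomial size.
- For every $\lambda>0$ there is a power of two $D$ such that each set $\{0,1\}^\ell$ carries a $D$-regular multigraph, computable in space $O(\ell)$, whose averaging operator satisfies $\|Aq-\bar q\|_2\le\lambda\|q\|_2$. Here $\bar q$ is the mean of $q$. We call it a *$\lambda$-expander*. Powers of the graphs of [13] will do, with vertices merged in pairs when $\ell$ is odd.

### 2.1 Token Processes

Fix a constant $c$. A *token process* takes place in an undirected graph of degree at most $c$, whose vertices are called *rooms* and have $O(\log n)$-bit names. There are three kinds of rooms, and adjacent rooms are of the same kind. A *token* is a string. It has one of $c$ colors and occupies at most one room of each kind.

The initial tokens have $O(\log n)$ bits. In a round, each token $q$ is replaced by a set of *successors* of the form $qa$, with $a\in\{1,\dots,c\}$. A successor may occupy a room only if $q$ occupied that room or an adjacent one.

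The successors are determined by $q$ and its *view*. Call a room *crowded* if it has more than $c$ tokens. For each crowded room of $q$, the view says only that it is crowded. For each other room of $q$, and each walk of at most $c$ steps from it, the view says whether the endpoint is crowded, and if not, gives the multiset of colors there. A view has $O(1)$ bits.

We require that the graph, the initial tokens, the color and rooms of a string, and the successor rule be computable in logspace.

**Theorem 2.1** *For $T=O(\log n)$, the tokens present after $T$ rounds can be listed in logspace.*

**Proof:** As in Reingold's evaluation of rotation maps [22], all levels of a recursion share one register and modify it reversibly.

For each room $\rho$ and time $t$ we define a cyclic list. It starts with the name of $\rho$, called the sentinel, and continues with the tokens in $\rho$. At time 0 these are in lexicographic order. Later, a token $qa$ is ordered first by which of $\rho$ and its neighbors contained $q$, then by the position of $q$ in that room's list, and then by $a$.

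The register holds a token or a sentinel. We use two procedures. $\mathrm{Step}_t$, given a kind and a direction, replaces the register by the next or previous element of its list. $\mathrm{View}_t$ returns the view of the token in the register and leaves the register as it found it. $\mathrm{Step}_0$ is a scan of the initial tokens.

$\mathrm{View}_t$ treats each room of the token in turn. It steps forward until it meets the sentinel, for at most $c$ steps. If it does not meet it, the room is crowded. Otherwise it moves to the sentinel of each nearby room, including this one, and inspects up to $c+1$ tokens there. Finally it undoes all its moves. The record of these moves and the answer take $O(1)$ bits.

$\mathrm{Step}_t$ in room $\rho$ runs through the pairs $(q,a)$ in the order defined above. It keeps $q$ in the register. In its own frame it keeps $a$ and the index of the edge from the room of $q$ to $\rho$, so $\rho$ can always be recovered. It advances $q$ by $\mathrm{Step}_{t-1}$, and on reaching a sentinel it passes to the next room around $\rho$. For each pair it calls $\mathrm{View}_{t-1}$ to decide whether $qa$ is a successor occupying $\rho$. It stops at the first such pair, or at the sentinel of $\rho$ if none remains. This loop needs no counter. The backward direction is symmetric.

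The recursion has depth $O(T)$, and each frame has $O(1)$ bits. The register, the current value of $t$, and the scratch space used between calls are shared. To list the final tokens, enumerate all strings of the right length and test their prefixes with View. $\Box$

### 2.2 Admission Gates

A token cannot count a large population. We now build a device that nevertheless enforces a capacity $M$, a power of two, up to a constant factor.

The users of a *gate* are *agents*, arranged in binary trees of depth $H$. The roots, at most $M$ of them, *enter* at time 0. An agent that has entered *waits* until it is *admitted*. At an arbitrary later time an admitted agent may *split*, and its two children then enter. Below capacity, we need every root-to-leaf path to make progress, and not just most paths.

The building block is a concentrator, in the spirit of deterministic routing on expanders [24].

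**Lemma 2.2** *For all sufficiently large $\ell$ there is a rule with $2^{\ell+7}$ inputs and $2^\ell$ outputs that behaves as follows. Requests arrive over time, at most one per input. Each is at once given an unused output or rejected. If there have been $q\le 2^\ell/4$ requests, then at most $q/512$ have been rejected.*

**Proof:** Take a $2^{-8}$-expander of degree $D$, and put $\kappa=4D$. Give each vertex $128\kappa$ inputs and $\kappa$ outputs. A vertex forwards its requests along its edges in round-robin order. It accepts the first $\kappa$ requests forwarded to it. Ties are broken by the names of the inputs.

Let $q_v\le128\kappa$ count the requests made at $v$. Vertex $w$ receives at most $\bar q+e_w+D\le\kappa/2+e_w$ requests, where $\sum_w e_w^2\le2^{-16}\cdot128\kappa q$. The number of rejections is at most $\sum_w(e_w-\kappa/2)_+\le\sum_w e_w^2/(2\kappa)\le q/512$. $\Box$

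An agent in the gate has a state $(u,r)$, where $0\le u\le\log_2M$ is its *class* and $r\ge0$ is the number of concentrators it still has to pass. It occupies a *slot* of that state, which is a string of $\log_2M+m_0-u+4r$ bits. Here $m_0\ge9$ is a large enough constant.

**Algorithm Gate($M$)**

1. The roots start in distinct slots of state $(0,1)$.
2. In each round, an agent in state $(u,r)$ with $r\ge1$ makes a request to the concentrator of that state, using its slot as the input. If accepted, it moves to state $(u,r-1)$ and takes its output as its new slot.
3. If rejected, it moves to state $(u+1,r+1)$ and keeps its slot string. It is discarded if $u+1>\log_2M$.
4. An agent in state $(u,0)$ is admitted. If it splits, its children start in state $(\max(u-1,0),1)$ with its slot string.

In every case at least three bits of the new slot are spare. They record which of seven cases occurred: root, accepted, rejected, or first or second child of a parent of zero or positive class. Other spare bits are zero. Thus no slot is ever used twice.

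**Lemma 2.3** *The gate admits at most $C_0M$ agents, where $C_0=2^{m_0+1}$. If at most $M$ agents enter, then none is discarded, and the agents on any root-to-leaf path wait for $O(H+\log M)$ rounds in total.*

**Proof:** The states $(u,0)$ have fewer than $C_0M$ slots.

Suppose that at most $M$ agents enter. Give each arrival in state $(u,r)$ the weight $32^u4^r$, and count a discard as an arrival. Let $W_t$ be the total weight up to time $t$. We show by induction that $W_t\le16M$. Clearly $W_0\le 4M$.

If $W_t\le16M$, a concentrator of class $u$ has received at most $16M/32^u$ requests. This is at most a quarter of its outputs, so Lemma 2.2 applies. Up to time $t+1$:

- acceptances contribute at most $W_t/4$;
- rejections contribute at most $128W_t/512$;
- children of parents of positive class contribute at most $2\cdot4W_t/32$;
- all other entries contribute at most $4M$.

Hence $W_{t+1}\le16M$. A discard would weigh at least $32M$, so there is none.

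Along a path, the class rises by one with each rejection and falls by at most one with each split. There are therefore at most $H+\log_2M$ rejections. The number of acceptances exceeds this by at most $H+1$. $\Box$

## 3 Fractional Clustering in Small Space

In this section every facility has price 1 and client $j$ has a value $v_j>0$. A pair $(x,y)$ is *feasible* if $0\le x_{ij}\le y_i$ and $\sum_ix_{ij}\le1$. We write $|y|=\sum_iy_i$ and $V(x)=\sum_{i,j}v_jx_{ij}$.

### 3.1 A Maximal Packing

The next theorem opens facilities that are paid for by their clients. It continues until the clients that are still lightly loaded can no longer pay for any facility.

**Theorem 3.1** *Fix a power of two $\epsilon\le1/8$. Suppose each $v_j\ge1/n$ is a power of two and each $a_{ij}\in[0,v_j]$ is a multiple of $\epsilon v_j$. In logspace we can find a feasible $(x,y)$, with $x_{ij}=0$ whenever $a_{ij}=0$, and a set $U$ of clients such that*

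1. *$\sum_{i,j}a_{ij}x_{ij}\ge(1-4\epsilon)|y|$;*
2. *$\sum_{j\in U}v_j\le C_\epsilon V(x)+\epsilon$, where $C_\epsilon\geq1$ depends only on $\epsilon$;*
3. *$\sum_{j\notin U}a_{ij}\le1+4\epsilon$ for every facility $i$.*

Let $K$ be a large power of two and let $\lambda$ be small, both depending only on $\epsilon$. Let $R$ be the least power of two above $8n/\epsilon^2$.

Sample the clients pairwise independently, client $j$ with probability $p_j=\min(1,Kv_j)$. Let $Z$ be the set of seeds and $Z_j$ the set of seeds that sample $j$. We use affine functions over a field of characteristic two, so that $|Z_j|$ is a power of two, and we place a $\lambda$-expander on each $Z_j$. For $0\le b_j\le v_j$ and a uniform $z\in Z$,

$$\sum_{j:\,z\in Z_j}b_j/p_j\quad\text{has mean }\mu=\sum_jb_j\text{ and variance at most }\mu/K.\tag{1}$$

Client $j$ has a gate of capacity $M_j=R|Z_j|$. Choose $H=O(\log n)$ with $2^H>C_0\sum_jM_j$. There is an agent $(i,\sigma,j,z)$ whenever $a_{ij}>0$, $z\in Z_j$, and $\sigma$ is a binary string of length at most $H$. Its children are obtained by appending a bit to $\sigma$. One should think of $(i,\sigma)$ as a small piece of facility $i$.

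**Algorithm Pack**

Apply the following rules for $T=O(\log n)$ rounds.

1. Each agent $(i,\sigma,j,z)$ that has entered passes through the gate of $j$.
2. An admitted agent becomes *ready*, and stays so, once at least a $1-\epsilon$ fraction of the agents $(i,\sigma,j,z')$ with $z'$ adjacent to $z$ are admitted.
3. A ready agent with $|\sigma|<H$ splits as soon as the ready agents with the same $i,\sigma,z$ satisfy $\sum_{j'}a_{ij'}/p_{j'}\ge1$.

This is a token process. An agent that has entered is a token with three rooms.

The first room is its slot. On leaving a slot, the agent creates an inert marker there. Join the slots between which moves are possible, and the input slots that share an expander vertex. The degree is bounded, and the outcome of a request is determined by the agents and markers within constant distance.

The second room is private. It is adjacent to the private rooms of the agent's parent, children, and neighbors in Rule 2.

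The third room is $(i,\sigma,z,0)$ until the agent is ready and $(i,\sigma,z,1)$ afterwards. The latter is adjacent to the former and to the two rooms in which children start. An agent's color gives its status and $\min(1,a_{ij}/p_j)$, which is a positive multiple of $\epsilon/K$. With $c\ge K/\epsilon$, the condition of Rule 3 holds in any crowded room. In any other room it can be read from the view.

By Theorem 2.1 we can therefore compute $\hat x_j(i,\sigma)$, the fraction of $z\in Z_j$ for which $(i,\sigma,j,z)$ is admitted by the end. The *mass* of a piece is $m(i,\sigma)=\sum_ja_{ij}\hat x_j(i,\sigma)$. Call the piece *solid* if its mass is at least $1-4\epsilon$. We output

$$y_i=\frac{\#\{\sigma:(i,\sigma)\text{ solid}\}}{C_0R},\qquad x_{ij}=\frac1{C_0R}\sum_{\sigma:\,(i,\sigma)\text{ solid}}\hat x_j(i,\sigma),$$

and the set $U$ of clients $j$ whose gate was entered by more than $M_j$ agents. Feasibility follows from Lemma 2.3, and property 1 holds by definition.

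**Lemma 3.2** *If a piece of mass $m$ is not solid, each of its children has mass at most $m/4$.*

**Proof:** Call $j$ *full* if $\hat x_j\ge1-2\epsilon$. For any other client, expansion shows that the ready fraction of $Z_j$ is at most $\lambda^2\hat x_j/\epsilon^2$.

Let $W(z)$ be the final value of the sum in Rule 3. Then $W\le W_1+W_2$, where $W_1$ counts all sampled full clients and $W_2$ counts the ready agents of the other clients. The mean of $W_1$ is $\mu\le m/(1-2\epsilon)\le1-2\epsilon$, and $\mathbb EW_2\le\lambda^2m/\epsilon^2$.

Suppose $W\ge1$. If $W_1-\mu\ge\epsilon$, then $W_1\le(W_1-\mu)^2/\epsilon^2$. Otherwise $W_2\ge\epsilon$, and $W_1\le1\le W_2/\epsilon$. By (1), the mass of a child is at most

$$\mathbb E\,[W\,\mathbf 1_{W\ge1}]\le\frac{\mu}{K\epsilon^2}+\frac{2\lambda^2m}{\epsilon^3}\le\frac m4.\qquad\Box$$

**Proof of property 2:** By Lemma 3.2, the pieces that are not solid form at most $2C_0R|y|+n$ subtrees, each of total mass at most 2. The gate of $j$ has at most $M_j/2$ roots. So for $j\in U$ it admitted more than $M_j/4$ agents, which means $\sum_{i,\sigma}\hat x_j(i,\sigma)>R/4$. Since $v_j\le a_{ij}/\epsilon$ whenever $a_{ij}>0$,

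$$\sum_{j\in U}v_j\le4C_0V(x)+\frac8{\epsilon R}\,(2C_0R|y|+n).$$

Property 1 gives $|y|\le2V(x)$, and the choice of $R$ finishes the proof. $\Box$

**Proof of property 3:** Suppose it fails for $i$. Choose $0\le b_j\le a_{ij}$, vanishing on $U$, with $\sum_jb_j=1+4\epsilon$. Fix $\sigma\in\{0,1\}^H$. We show that some agent of the piece $(i,\sigma)$ is admitted. As this holds for all $2^H$ strings, it contradicts Lemma 2.3. The argument resembles the decoding of expander codes [23].

A *line* is a pair $(j,z)$ with $b_j>0$ and $z\in Z_j$. It stands for the path of agents leading to $(i,\sigma,j,z)$. For a set $A$ of lines, let $\mathrm{fr}_j(A)$ be the fraction of the lines of $j$ that lie in $A$, and put $\nu(A)=\sum_jb_j\mathrm{fr}_j(A)$.

A line is *busy* in a round if one of its agents is waiting, becomes ready, or splits. By Lemma 2.3 each line is busy in $O(\log n)$ rounds, with a constant independent of $T$. Put $\beta=2\lambda^2/\epsilon$. For a large enough $T=O(\log n)$, there is a round whose set $I$ of busy lines has $\nu(I)\le\beta$. At the start of that round, define:

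- $S_h$, the lines whose agent at depth $h$ is not admitted;
- $N_h$, the lines with more than an $\epsilon$ fraction of their expander neighbors in $S_h$;
- $Y_h$, the seeds $z$ for which the lines $(j,z)\notin I\cup N_h$ have $\sum b_j/p_j<1$.

We also write $Y_h$ for the set of lines with a seed in $Y_h$, and we set $N_{-1}=Y_{-1}=\emptyset$. All these sets grow with $h$. We claim that

$$S_h\subseteq I\cup N_{h-1}\cup Y_{h-1}.\tag{2}$$

For $h=0$, a root that is not admitted is waiting. For the inductive step, take a line outside $I\cup N_h\cup Y_h$. By (2) its agent at depth $h$ is admitted. That agent satisfies Rule 2 and is not busy, so it is already ready. The same holds for every line outside $I\cup N_h$ with this seed. Thus the agent satisfies Rule 3 and has already split. Its child is not waiting, so it is admitted. This proves (2).

Next we show by induction that $\Pr_z[Y_h]\le\epsilon/16$. Assume this for $h-1$. Call $j$ *spoiled* if $\mathrm{fr}_j(I\cup Y_{h-1})>\epsilon/4$. By expansion, $\mathrm{fr}_j(S_g)\le\epsilon/2$ implies $\mathrm{fr}_j(N_g)\le\beta\le\epsilon/4$. For an unspoiled client, alternating this implication with (2) for $g=0,\dots,h$ gives $\mathrm{fr}_j(N_h)\le\beta$.

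The clients with $\mathrm{fr}_j(I)>\epsilon/8$ have total $b$-weight at most $8\beta/\epsilon$. Let $\mu$ be the $b$-weight of the clients with $\mathrm{fr}_j(Y_{h-1})>\epsilon/8$. The sum (1) over these clients has covariance at least $\mu\epsilon/16$ with the indicator of $Y_{h-1}$. By Cauchy–Schwarz, $\mu\epsilon/16\le\sqrt{\mu/K}$. Therefore

$$\nu(I\cup N_h)\le3\beta+\frac{8\beta}\epsilon+\frac{256}{K\epsilon^2}.$$

For $z\in Y_h$, either the whole sum (1) is below $1+2\epsilon$, or the lines of $I\cup N_h$ contribute more than $2\epsilon$ to it. The inequalities of Chebyshev and Markov give

$$\Pr[Y_h]\le\frac1{2K\epsilon^2}+\frac{\nu(I\cup N_h)}{2\epsilon}\le\frac\epsilon{16}$$

for large $K$ and small $\lambda$.

In particular, some seed lies outside $Y_{H-1}$. It has a line outside $I\cup N_{H-1}$, and by (2) the last agent of that line is admitted. $\Box$

### 3.2 The Linear Program

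Given gains $0\le g_{ij}\le v_j$, define the profit $\Pi(x,y)=\sum g_{ij}x_{ij}-|y|$.

**Theorem 3.3** *For every fixed $\xi>0$ we can find in logspace a feasible $(x,y)$, with $x_{ij}=0$ whenever $g_{ij}=0$, such that every feasible $(x^*,y^*)$ satisfies*

$$\Pi(x,y)\ge\Pi(x^*,y^*)-\xi\,\bigl(V(x)+V(x^*)+|y^*|+1\bigr).$$

**Proof:** Round each $v_j$ up to a power of two that is at least $1/n$. This replaces $V$ by at most $2V+2$. We use the standard dual subgradient method, with queue lengths as prices. Let $\epsilon\ll\xi$, and put

$$\theta=\epsilon/C_\epsilon,\qquad\tau=\lceil2/(\theta\epsilon^2)\rceil,\qquad\Lambda=\theta\tau+1/\epsilon+1.$$

Each client has a queue $Q_j$, initially 0. In stage $t=1,\dots,\tau$, its price is $\pi_j^t=\epsilon v_jQ_j$. Let $a_{ij}$ be $(g_{ij}-\pi_j^t)_+$ rounded down to a multiple of $\epsilon v_j$. Theorem 3.1 gives $(x^t,y^t)$, with loads $\ell_j=\sum_ix^t_{ij}$. Update $Q_j$ to $Q_j-s_j+\ell_j$, where $s_j=\min(Q_j,\theta)$. The output is $(x,y)=\sum_t(x^t,y^t)/\Lambda$. There are constantly many stages, so this takes logspace.

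A client with $Q_j\ge1/\epsilon$ receives no load. Hence $Q_j\le1/\epsilon+1$ throughout, and the output is feasible.

Fix a client and sum the changes in $Q^2$ over the stages. Since $(\ell-s)^2\le\ell+s$ and $\sum s\le\sum\ell$, we get $\sum Q\ell\ge\sum Qs-\sum\ell$. Also $Qs\ge\theta Q-s$. Thus $\sum Q\ell\ge\theta\sum Q-2\sum\ell$. Property 1 gives $\Pi(x^t,y^t)\ge\sum_j\pi_j^t\ell_j-8\epsilon V(x^t)$. Together,

$$\Pi(x,y)\ge\frac\theta\Lambda\sum_{t,j}\pi_j^t-10\epsilon V(x).$$

On the other hand, $g_{ij}\le\pi_j^t+a_{ij}+\epsilon v_j$. Properties 2 and 3 then give, in each stage,

$$\Pi(x^*,y^*)\le\sum_j\pi_j^t+\epsilon V(x^*)+4\epsilon|y^*|+C_\epsilon V(x^t)+\epsilon.$$

Sum over $t$ and multiply by $\theta/\Lambda$. The theorem follows, because $1-\epsilon\le\theta\tau/\Lambda\le1$ and $\Pi(x^*,y^*)\le V(x^*)$. $\Box$

## 4 Rounding in Small Space

In a *capped instance*, client $j$ has a weight $\omega_j$ and a cap $v_j$, and

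$$\mathrm{cap}(X)=\sum_j\min\bigl(v_j,\ \omega_jd(j,X)\bigr).$$

For a feasible $(x,y)$ with all $y_i\le1$, define

$$\mathrm{val}=\sum_j\Bigl(\sum_ix_{ij}\omega_jd(i,j)+\bigl(1-\sum_ix_{ij}\bigr)v_j\Bigr),$$

$$\chi=\sum_iy_i(1-y_i),\qquad V_{1/2}=\sum_j\sum_{i:\,y_i<1/2}v_jx_{ij}.$$

The rounding process and the client potential below are adapted from Byrka et al. [6]. Our version has constantly many pairwise independent rounds. Its surplus of facilities is small compared with $\chi$, which may be far below $|y|$.

**Theorem 4.1** *For every fixed $\xi>0$ we can list in logspace polynomially many sets, one of which satisfies*

$$|X|\le|y|+\xi\chi+O_\xi(1),\qquad\mathrm{cap}(X)\le(2+\xi)\,\mathrm{val}+\xi V_{1/2}.$$

Round $y$ up to a dyadic grid of mesh at most $1/n$. This adds at most 1 to $|y|$ and to $\chi$. From now on $\chi\ge1$ is a fixed upper bound on $\sum y_i(1-y_i)$. A facility is *open* if $y_i=1$ and *fractional* if $0<y_i<1$. Add an open dummy facility $\infty$, infinitely far from everything, which is not counted or output. Let $\delta$ be a small power of two and $\Theta=\delta^3\chi$.

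**Algorithm Round (one round)**

1. For each fractional $i$, take the unit of $y$-mass nearest to $i$, starting with $i$ itself. Let $w_{il}\le y_l$ be the part taken from $l$.
2. For each $l$, sort the fractional $i\ne l$ by decreasing $w_{il}$. Cut this list into blocks of $y$-mass in $[\Theta,\Theta+1]$, except that the last block may be lighter or empty. Give the blocks pairwise independent uniform variables $\zeta\in[0,1)$.
3. Facility $l$ *rings* if its first block has $\zeta<\delta y_l$. It *hits* $i$ if the block containing $i$ has $\zeta<\delta w_{il}$.
4. Open every facility that rings or hits. Set $y_i=0$ for every other fractional facility that is hit.

**Lemma 4.2** *If $\Delta$ is the change of $|y|$ in a round, then $\mathbb E\Delta_+\le3\delta^2\chi+O_\delta(1)$.*

**Proof:** Let $E$ count the blocks, other than first blocks, that produce a hit. The largest $w_{il}$ in such a block is at most the $y$-weighted average over the preceding block. Hence

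$$\mathbb EE\le\frac\delta\Theta\sum_{i\ne l}y_iw_{il}\le\delta^{-2}.$$

Let $R_i$ indicate that $i$ rings, and let $N_i$ count the hits on $i$. Summing over fractional $i$,

$$\Delta\le E+\sum_i\bigl((1-y_i)R_i-y_iN_i\bigr)+\sum_iy_i\Bigl(R_iN_i+\binom{N_i}2\Bigr).$$

The last sum has expectation at most $\delta^2\chi$. The middle sum has mean zero. Grouped by blocks, it is a sum of pairwise independent terms. Each has absolute value at most $\Theta+1$, and their expected absolute values total at most $2\delta\chi$. Its standard deviation is thus at most $\sqrt{2\delta\chi(\Theta+1)}\le2\delta^2\chi+1/\delta$. $\Box$

Fix a client $j$ of positive weight, and scale distances by $\omega_j$. Write $d_i=d(i,j)$. Let $b$ be the minimum of $v_j$ and the distance to the nearest open facility. Put $x_i=x_{ij}$ for fractional $i$, and place the rest of a unit mass on $\infty$. Define

$$\Phi=\sum_ix_ih_i,\qquad h_i=\min(b,2d_i).$$

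Initially these potentials sum to at most $2\,\mathrm{val}$.

**Lemma 4.3** *One round multiplies the expectation of $\Phi$ by at most $1+\delta^2$.*

**Proof:** Primes denote values after the round. We have $\Phi'=\sum x_ih_i'$, where $h_i'=b'$ if $i$ is no longer fractional.

The value $h_i$ can rise only if $i$ is hit by some $l$, and then $h_i'\le\min(b,d_i+d(i,l))$. Both $(w_{il})_l$ and $(x_l)_l$ are unit masses dominated by $y$, and the former is the one nearest to $i$. Using $d(i,l)\le d_i+d_l$, we get

$$\mathbb E(h_i'-h_i)_+\le\delta\sum_lx_l\bigl(\min(b,2d_i+d_l)-h_i\bigr).$$

If $l$ rings, then $h_i'\le d_l$. By the second moment method, a set of fractional facilities of $x$-mass $\mu$ contains a ringing one with probability at least $\delta\mu/(1+\delta)$. Integrating over distances,

$$\mathbb E(h_i-h_i')_+\ge(\delta-\delta^2)\sum_lx_l\bigl(h_i-\min(h_i,d_l)\bigr).$$

Hence $\mathbb E\Phi'-\Phi\le\delta^2\Phi+\delta\sum_{i,l}x_ix_lG_{il}$, where

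$$G_{il}=\min(b,2d_i+d_l)+\min(h_i,d_l)-2h_i.$$

It remains to check that $G_{il}+G_{li}\le0$. Say $d_i\le d_l$. If $b\ge2d_l$, the four minima sum to at most $4d_i+4d_l=2h_i+2h_l$. Otherwise they sum to at most $2b+2h_i=2h_l+2h_i$. $\Box$

**Proof of Theorem 4.1:** Run $A/\delta$ rounds, for a large integer $A$. Let $X$ consist of the facilities that end with $y_i\ge1/2$.

In each round a fractional facility rings or is hit with probability at least $\delta/2$. It therefore stays fractional to the end with probability at most $e^{-A/2}$. Opening the remaining facilities with $y_i\ge1/2$ adds at most $2e^{-A/2}\chi$ to the expected count. Dropping a remaining facility with $y_i<1/2$ adds at most $v_jx_{ij}$ to the potential of $j$. Thus

$$\mathbb E(|X|-|y|)_+\le(3A\delta+2e^{-A/2})\chi+O_{A,\delta}(1),$$

$$\mathbb E\,\mathrm{cap}(X)\le2e^{A\delta}\,\mathrm{val}+e^{-A/2}V_{1/2}.$$

Take $\xi\le1$. By Markov's inequality, some outcome is within a factor $8/\xi$ of the first bound and $1+\xi/4$ of the second. Choose $A$ large and then $\delta$ small. The rounds use $O(\log n)$ random bits in total, so we list all outcomes. $\Box$

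## 5 Clustering with at Most $k$ Medians

A surplus of even $\xi k$ medians can be very expensive to remove. We identify a number $r$ with two properties: dropping $\eta r$ medians from the optimum is cheap, and all but $O_\eta(r)$ medians of a near-optimal solution can be found directly. We then arrange for all errors to be proportional to $r$. For related uses of stability and of additive surplus, see [1, 18].

If $\mathrm{OPT}=0$, output the first facility at distance zero from each client. So assume $\mathrm{OPT}>0$, and that there are at least $k$ facilities.

Let $1/\eta$ be a large integer. Below, $O(\cdot)$ hides absolute constants and $O_\eta(\cdot)$ hides constants depending on $\eta$. To *guess* a value means to try all of its polynomially many possibilities. At the end we output the cheapest candidate with at most $k$ facilities.

Guess a power of two $B$ with $\mathrm{OPT}\le B<2\,\mathrm{OPT}$ and an integer $1\le r\le k+1$. Put $f=B/r$.

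### 5.1 Leaders

Following Mettu and Plaxton [20], define the radius $\rho_i$ of facility $i$ by $\sum_j(\rho_i-d(i,j))_+=f$. At least $f/\rho_i$ clients lie within distance $\rho_i$ of $i$. Order the facilities by radius, breaking ties by index. Call $i$ a *leader* if no earlier facility lies within distance $4\rho_i$. Let $P$ be the set of leaders.

**Lemma 5.1** *For some $r$ there is a set $O'$ of $k$ facilities with $\mathrm{cost}(O')\le(1+4\eta)\mathrm{OPT}$ and $|O'\triangle P|\le3r/\eta$. If this $r$ is at least $1/\eta$, there is also a set $O^*$ with $|O^*|\le k-\eta r$, $\mathrm{cost}(O^*)\le(1+O(\eta))\mathrm{OPT}$, and $|O^*\triangle P|\le3r/\eta$.*

**Proof:** Take an optimal set of $k$ medians. For a median $o$, let $C_o$ be its cluster, $\mathrm{cost}_o$ the cost of that cluster, and $\mathrm{sep}_o$ the distance to the nearest other median. Sort the numbers $|C_o|\,\mathrm{sep}_o$ increasingly. Let $r$ be the first position whose number exceeds $25B/r$, or $k+1$ if there is none. The first $r-1$ medians, which we call *cheap*, have $|C_o|\,\mathrm{sep}_o\le50f$. The others have $|C_o|\,\mathrm{sep}_o>25f$.

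Call $o$ *isolated* if it is not cheap and $\mathrm{cost}_o\le\eta f$. All but $r+r/\eta$ medians are isolated. Fix one of them and put $u=f/|C_o|$. Then $\rho_o\le(1+\eta)u$, and all clients within $12u$ of $o$ belong to $C_o$.

Let $s$ be the earliest facility within $10u$ of $o$. Then $\rho_s\le\rho_o$, and

$$f=\sum_{j\in C_o}(\rho_s-d(j,s))_+\le|C_o|\,(\rho_s-d(s,o))_++\eta f.$$

So $\rho_s-d(s,o)\ge(1-\eta)u$, and hence $d(s,o)\le2\eta u$. The ball of radius $4\rho_s$ around $s$ lies within $10u$ of $o$, so $s$ is a leader.

Since $\rho_s\le\rho_o$, the equality in the display gives

$$\sum_{j\in C_o}\min(\rho_s,d(j,s))\le\sum_{j\in C_o}\min(\rho_s,d(j,o)).$$

A client with $d(j,s)>\rho_s$ has $d(j,o)\ge u/2$, so its distance grows by at most $4\eta\,d(j,o)$. Replacing $o$ by $s$ therefore costs at most $4\eta\,\mathrm{cost}_o$.

Let $O'$ result from all these replacements. Each isolated median moves by less than $\mathrm{sep}_o/2$, so $|O'|=k$. Also $|O'\setminus P|\le r+r/\eta$.

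The balls of radius $2\rho_s$ around the leaders are disjoint. If such a ball contains no optimal median, its clients pay at least $f$. Thus $|P|\le k+r$, and $|O'\triangle P|\le3r+2r/\eta$.

The nearest-neighbor graph of the optimal medians is 3-colorable. When $r\ge1/\eta$, we can therefore choose $\lceil\eta r\rceil$ cheap medians, none of which is the nearest neighbor of another. Deleting them from $O'$ costs at most $2|C_o|\,\mathrm{sep}_o\le100f$ each. This gives $O^*$. $\Box$

If $r$ is below a constant $r_0(\eta)\geq1/\eta$, we guess $O'\triangle P$ and are done. From now on $r\ge r_0$.

The next lemma combines leaders with a random sample, an idea used for facility location in [10].

**Lemma 5.2** *In logspace we can find a set $S$ with $\mathrm{cost}(S)\le\Gamma B$ and $|S\triangle O^*|\le\Gamma r$, where $\Gamma=O(1/\eta)$.*

**Proof:** Let $q_j=\min\bigl(d(j,P),\ \min_i(\rho_i+d(i,j))\bigr)$. Every cluster of $O'$ satisfies $|C_o|\rho_o\le f+\mathrm{cost}_o$. Hence

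$$\sum_jq_j\le2\,\mathrm{cost}(O')+f\,|O'\setminus P|=O(B/\eta).$$

Sample the clients 4-wise independently, with probabilities $\min(1,q_j/f)$ rounded up to a grid of mesh at most $1/n$. Let $S$ consist of $P$ and a nearest facility to each sampled client. Then $\mathbb E|S\setminus P|=O(r/\eta)$. It suffices to show that $\mathbb E\,d(i,S)=O(\rho_i)$ for every facility $i$. This gives $\mathbb E\,d(j,S)=O(q_j)$, and we guess a good seed.

Write $\rho=\rho_i$, and suppose $d(i,P)>20(m+1)\rho$ for an integer $m\ge1$. Repeatedly passing to an earlier facility within four radii leads from $i$ to a leader, in steps of length at most $4\rho$. So for each $l=1,\dots,m$ there is a facility of radius at most $\rho$ whose distance from $i$ lies in $[20l\rho,(20l+4)\rho]$.

From there, keep moving as long as a facility of less than half the current radius lies within twice the current radius. After a total distance of at most $4\rho$ we stop at some facility $e$. Every client within $\rho_e$ of $e$ has $q_j\ge\rho_e/2$, so the probabilities of these clients sum to at least $1/2$.

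These $m$ groups of clients are disjoint. A sample from any of them puts a facility of $S$ within $20(m+1)\rho$ of $i$. The fourth moment bound now gives $\Pr[d(i,S)>20(m+1)\rho]=O(1/m^2)$. Summing over $m$ completes the proof. $\Box$

### 5.2 Reduction to a Capped Instance

We let clients use most medians of $S$ without charge. A single extra client at each such median accounts for the damage if it is closed.

Put $\beta=\eta^3$ and $\bar f=f/\beta$. Note that $\beta\Gamma=O(\eta^2)$. Let $w_s$ be the size of the cluster of $s$ in the solution $S$. For $j$ in that cluster, put $\bar v_j=d(j,s)+2\bar f/w_s$.

Start with $L_0=S$. Given $L_t$, *attach* each client $j$ to its nearest median in $L_t$, provided that the distance is at most $\bar v_j$. Let $L_{t+1}\subseteq L_t$ consist of the medians whose attached clients have total distance at most $\beta f$. Guess $t<1/\beta$ and put $L=L_t$.

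In the capped instance, each original client has weight 1 and cap $v_j=\min(\bar v_j,d(j,L))$. In addition there is a *guard* client at each $s\in L$. Its cap is $\bar f$, and its weight $\omega_s$ is the number of clients attached to $s$.

**Lemma 5.3** *For some $t$ the following hold.*

1. *$|S\setminus L|=O_\eta(r)$, and the caps of the original clients sum to $O_\eta(B)$.*
2. *Some set $O^\circ$ has $|O^\circ|\le k-\eta r+\beta\Gamma r$, $\ |S\triangle O^\circ|\le\Gamma r$, and $\mathrm{cap}(O^\circ)\le\mathrm{cost}(O^*)+2\beta\Gamma B$.*
3. *Any set $X$ can be extended in logspace to a set of cost at most $\mathrm{cap}(X)$ by adding at most $(2\,\mathrm{cap}(X)+\Gamma B)/\bar f$ facilities.*

**Proof:** For every $t$,

$$\beta f\,|L_t\setminus L_{t+1}|\le\sum_j\min(\bar v_j,d(j,L_t))\le\Gamma B+2\bar f\,|S\setminus L_t|.$$

Part 1 follows by induction over the constantly many values of $t$.

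The sets $(L_t\setminus L_{t+1})\setminus O^*$ are disjoint subsets of $S\setminus O^*$. One of them has at most $\beta\Gamma r$ elements. Choose that $t$, and add that set to $O^*$ to form $O^\circ$. Guards in $O^\circ$ cost nothing. For each of the at most $\Gamma r$ medians $s\in L\setminus O^\circ$, the attached clients pay at most $\beta f$ in the capped instance. Their guard pays at most $\beta f$ plus their true cost under $O^\circ$. All other clients pay at most their true cost. This proves part 2.

For part 3, first add every $s\in L$ with $\omega_sd(s,X)>\bar f$. There are at most $\mathrm{cap}(X)/\bar f$ of these. Call the result $X'$. A client attached to $s$ has $d(j,X')\le\min(v_j,d(j,X))+d(s,X')$. Therefore

$$\sum_j\min(\bar v_j,d(j,X'))\le\mathrm{cap}(X).$$

Next add every $s\in S$ with $w_sd(s,X')>2\bar f$. Each client in the cluster of such an $s$ has $\min(\bar v_j,d(j,X'))+d(j,s)\ge2\bar f/w_s$. So there are at most $(\mathrm{cap}(X)+\Gamma B)/(2\bar f)$ of these. Now every client $j$ has a facility within distance $\bar v_j$, and the cost is at most $\mathrm{cap}(X)$. $\Box$

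**Lemma 5.4** *Given $k^\circ=|O^\circ|$, we can find in logspace a fractional solution of the capped instance with $\mathrm{val}\le\mathrm{cap}(O^\circ)+O(\eta^2)B$, total opening at most $k^\circ+O(\eta^2)r$, $\chi=O_\eta(r)$, and $V_{1/2}=O_\eta(B)$.*

**Proof:** We use Lagrangian relaxation, as in [16]. Fix a facility price $\phi\le\bar f$. An unserved original client pays its cap. An unserved guard pays $\phi$, which represents keeping its own median. Serving guard $s$ from facility $i$ costs $\omega_sd(s,i)$ plus a toll of $\beta f$.

For a feasible $(x,y)$, let $z_s$ be the served fraction of guard $s$. Put $N=|y|+\sum_{s\in L}(1-z_s)$. Let $J$ be the sum of all service costs, tolls, and payments of unserved original clients. The total expense is $J+\phi N$.

For comparison, open $O^\circ\setminus L$ together with a nearest member of $O^\circ$ to each $s\in L\setminus O^\circ$. Serve the original clients, the guards of $L\setminus O^\circ$, and the guards at opened facilities, in each case only if service is cheaper than payment. This solution opens at most $\Gamma r$ facilities and serves at most $2\Gamma r$ guards. Since $v_j\le d(j,L)$, its expense is at most $\mathrm{cap}(O^\circ)+2\beta\Gamma B+\phi k^\circ$.

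Apply Theorem 3.3 in units of $\phi$. The value of a client is its payment when unserved, and a gain is the positive part of that payment minus the service cost. The error in the expense is at most $\xi\,(O_\eta(B)+\phi\sum z_s)$. The tolls give $\phi\sum z_s\le J/\beta^2$. For small enough $\xi$, we obtain

$$(1-\beta)J+\phi N\le A+\phi k^\circ,\qquad A=\mathrm{cap}(O^\circ)+3\beta\Gamma B.\tag{3}$$

Do this for $\phi=\bar f,\ \bar f/(1+\beta),\ \dots,\ \phi_0$, where $\phi_0\le\beta f$ is a sufficiently small constant multiple of $f$. At price $\phi_0$ no guard is served, so $N\ge|L|\ge k^\circ-O_\eta(r)$. There are three cases.

- If $N\ge k^\circ$ at price $\bar f$, use that solution. By (3), $(1-\beta)J\le A$ and $N\le k^\circ+A/\bar f$.
- If $N\le k^\circ$ at price $\phi_0$, use that solution. By (3), $(1-\beta)J\le A+\beta B$.
- Otherwise two consecutive prices have $N$ on opposite sides of $k^\circ$. Mix their solutions so that $N=k^\circ$. Multiply the inequality for the lower price by $1+\beta$, and combine the two with the mixing weights. The price terms cancel, leaving $(1-\beta)J\le(1+\beta)A$.

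In every case $\sum z_s\le J/(\beta f)=O_\eta(r)$, and so $|y|=N-|L|+\sum z_s=O_\eta(r)$.

Finally, add $1-z_s$ to $y_s$ for each $s\in L$, assign the rest of guard $s$ to $s$, and truncate all openings at 1. The total opening is at most $N$, and $\mathrm{val}\le J$. Moreover $\chi\le|y|+\sum z_s$, with $y$ taken before this step. Guard $s$ contributes at most $2z_s\bar f$ to $V_{1/2}$, and the original clients contribute $O_\eta(B)$. $\Box$

### 5.3 The Full Algorithm

**Algorithm Log-Space**

1. Guess $B$ and $r$, and compute the leaders $P$. If $r<r_0$, try all sets within symmetric difference $3r/\eta$ of $P$.
2. Otherwise build $S$ and the capped instance. Guess $k^\circ$ and compute the solution of Lemma 5.4.
3. Round it by Theorem 4.1, and extend each resulting set by Lemma 5.3.
4. Over all guesses, output the cheapest set with at most $k$ facilities.

**Proof of Theorem 1.1:** For fixed guesses, the algorithm composes constantly many logspace maps. The guesses take $O(\log n)$ bits in total. The case $r<r_0$ is covered by Lemma 5.1.

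Otherwise, take $\xi$ in Theorem 4.1 small enough in terms of $\eta$. One of the rounded sets then has

$$|X|\le k-\eta r+O(\eta^2)r+O_\eta(1),\qquad\mathrm{cap}(X)\le(2+O(\eta))\,\mathrm{OPT}.$$

The extension adds $O(\eta^2)r$ facilities and has cost at most $\mathrm{cap}(X)$. For small $\eta$ and large $r_0$, its size is at most $k$ and its cost is at most $(2+\varepsilon)\mathrm{OPT}$. $\Box$

## 6 Extension to Maximum Coverage

In Maximum Coverage we choose $k$ members of a set system so that their union is as large as possible.

**Proof of Theorem 1.2:** Let $N\ge1$ be the optimum. Regard sets as facilities and elements as clients. For a price $\phi$, put $v_j=1/\phi$, and let $g_{ij}$ be $1/\phi$ if $j\in i$ and 0 otherwise. Write $z=\sum x_{ij}$ and $k'=(1+2\xi)k$. Theorem 3.3 gives

$$(1+\xi)z-\phi|y|\ge(1-\xi)N-\phi k'.$$

Let $\phi$ run over the powers of $1+\xi$ from just below $\xi/k$ to just above $2n/\xi$. If $|y|\ge k'$ at the largest price, or $|y|\le k'$ at the smallest, use that solution. Otherwise mix two consecutive solutions so that $|y|=k'$, as in Lemma 5.4. In each case $|y|\le k'+\xi$ and $z\ge(1-O(\xi))N$. Scale the solution so that $|y|\le k$, and round each $y_i/k$ down to a fine dyadic grid, reducing $x$ accordingly. This loses a further $O(\xi)N$.

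Make $k$ draws, $t$-wise independently, each choosing set $i$ with probability $y_i/k$. For an element with $\ell=\sum_ix_{ij}\le1$, each draw covers it with probability at least $\ell/k$. For the analysis, thin these events to probability exactly $\ell/k$. Truncated inclusion–exclusion shows that their union has probability at least

$$1-e^{-\ell}-\ell^t/t!\ \ge\ (1-1/e-1/t!)\,\ell.$$

Take $t$ a large constant and output the sets given by the best seed. $\Box$

This rounding is the usual one for coverage; see [17]. The limited-independence constructions used throughout can be found in [2].
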